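# Variational Estimation in the Multi-Study Overdispersed Poisson Factor Model up to the Consistency Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-study covariate-augmented overdispersed Poisson factor model is fitted by maximizing a variational likelihood. The available theory for this estimator requires $p^4=o(n)$, where $p$ is the number of count variables and $n$ is the size of the smallest study. We show that the relevant dimension is $r=p/\kappa$, where $\kappa$ is the strength of the factors. If $r\le n^{1-\zeta}$ for some $\zeta>0$, then under regularity conditions a local maximizer attains the known convergence rates and is asymptotically normal for all but a vanishing fraction of the variables. If $r\le n^{1/2-\zeta}$, normality holds for every variable. With pervasive factors, $p$ may therefore be any power of $n$. We verify the regularity conditions for an explicit class of models. We also show that no estimator recovers the shared loadings once $r$ is of order $n$.

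*Keywords:* Count data; Leave-one-out analysis; Multi-study factor analysis; Variational inference; Weak factors.

## 1 Introduction

Sequencing experiments record counts for thousands of genes in several groups of cells. Multi-study factor analysis (De Vito et al., 2019) separates the variation common to all groups from the variation particular to each. Liu and Zhong (2024) extended it to overdispersed counts with covariates. Their model, MultiCOAP, is fitted by a mean-field variational method, and they applied it to $p=2000$ genes in two groups of 3480 and 4645 cells.

The theory of such estimators is far from this regime. Hall et al. (2011) treated a Poisson mixed model, and Westling and McCormick (2019) viewed variational estimators of fixed dimension as profile M-estimators. For a related single-study model, Pang et al. (2023) obtained asymptotic normality when $p^5=o(n)$. Theorems 3 and 4 of Liu and Zhong (2024) give rates and normality for MultiCOAP when $p^4=o(n)$. This is the weakest dimension condition we know of for this estimator.

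Much larger dimensions are allowed for other estimators. Cui and Xu (2026) analyzed marginal maximum likelihood, and Ouyang et al. (2026) analyzed joint likelihood estimators from several sources. Both assume pervasive factors, and both assume that the scores of the individual responses have mean zero given the factors. Variational scores need not have this property. For weak factors, Choi and Yuan (2024) and Fan et al. (2024) developed entrywise inference for principal components in linear models.

We give a theory for the MultiCOAP estimator that covers factors of any common strength $\kappa$, from bounded to pervasive. The table summarizes the dimension conditions, with $\zeta>0$ arbitrary.

| Strength | Liu and Zhong (2024) | Here: rates, and normality for almost all variables | Here: normality for all variables |
|---|---|---|---|
| $\kappa=1$ | $p=o(n^{1/4})$ | $p\le n^{1-\zeta}$ | $p\le n^{1/2-\zeta}$ |
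| $\kappa=p^b\to\infty$ | not covered | $p^{1-b}\le n^{1-\zeta}$ | $p^{1-b}\le n^{1/2-\zeta}$ |
| $\kappa\asymp p\to\infty$ | not covered | any power of $n$ | any power of $n$ |

The entries "not covered" are justified by Proposition 1. Our regularity conditions differ from the earlier ones, and Section 3.1 compares them.

The proofs adapt several known ideas. Cui and Xu (2026) identified nearly flat directions of the marginal likelihood and worked orthogonally to the loading space. We treat the analogous directions by a change of coordinates in the spirit of parameter expansion (Liu et al., 1998). We control the influence of one individual by leave-one-out iterates, following Ma et al. (2020). The main new ingredient is a set of derivative bounds for the profiled criterion that are uniform in $\kappa$ and need no conditional centering (Lemma 3).

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendices.

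## 2 Model and estimation

For individual $i\le n_s$ in study $s\le S$, we observe covariates $z_{si}\in\mathbb R^d$, a known normalization factor $a_{si}$, and conditionally independent counts
$$
x_{sij}\mid y_{sij}\sim \mathrm{Pois}\{a_{si}\exp(y_{sij})\},\qquad
y_{sij}=z_{si}^{\mathrm T}\beta_j+f_{si}^{\mathrm T}\alpha_j+h_{si}^{\mathrm T}\gamma_{sj}+\varepsilon_{sij},\qquad j\le p .
$$
The variables $z_{si}$, $f_{si}\sim N(0,I_q)$, $h_{si}\sim N(0,I_{q_s})$ and $\varepsilon_{sij}\sim N(0,\lambda_s)$ are all independent. Let $\beta$, $A$, $B_s$ have rows $\beta_j$, $\alpha_j$, $\gamma_{sj}$, and let $L_s=(A,B_s)$ have rows $l_{sj}$. The parameter is $\theta=(\beta,A,B_s,\lambda_s;\,s\le S)$, and its true value is $\theta_*$.

The numbers $S,d,q,q_s$ are fixed, and $p>q+q_s$. Put $n=\min_s n_s$ and $N=\sum_s n_s$. We write $|\cdot|$ for the Euclidean or Frobenius norm.

### 2.1 Identifiability conditions

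As in Condition (A2) of Liu and Zhong (2024), we work on
$$
\Theta=\{\theta:\ L_1^{\mathrm T}L_1\ \text{and}\ B_s^{\mathrm T}B_s,\ s\ge2,\ \text{are diagonal}\}.
$$
The order and signs of the columns of an estimator are taken to match those of its target.

### 2.2 Estimation

Omit the indices $s,i$. Up to a constant, the mean-field lower bound for one individual is
$$
\sum_j\Big\{x_j\mu_j-a\exp(\mu_j+\sigma_j^2/2)-\frac{(\mu_j-z^{\mathrm T}\beta_j-l_j^{\mathrm T}m)^2+\sigma_j^2+\alpha_j^{\mathrm T}S_f\alpha_j+\gamma_j^{\mathrm T}S_h\gamma_j}{2\lambda}+\frac12\log\frac{\sigma_j^2}{\lambda}\Big\}
$$
$$
-\tfrac12\{|m|^2+\operatorname{tr}S_f+\operatorname{tr}S_h-\log\det S_f-\log\det S_h\},
$$
where $m$ stacks the variational means of $f$ and $h$. Define
$$
\phi(x,\eta,\lambda)=\max_{\mu,\,\sigma^2>0}\Big\{x\mu-a\exp(\mu+\sigma^2/2)-\frac{(\mu-\eta)^2+\sigma^2}{2\lambda}+\frac12\log\frac{\sigma^2}{\lambda}\Big\},\qquad \psi=\partial_\eta\phi ,
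$$
suppressing the dependence on $a$. The optimal covariances are $S_f=(I+A^{\mathrm T}A/\lambda_s)^{-1}$ and $S_h=(I+B_s^{\mathrm T}B_s/\lambda_s)^{-1}$. Up to a constant, the profiled bound is therefore
$$
\rho_{si}(\theta)=\max_m\Big\{\sum_j\phi(x_{sij},z_{si}^{\mathrm T}\beta_j+l_{sj}^{\mathrm T}m,\lambda_s)-\frac{|m|^2}2\Big\}
-\frac12\log\det\Big(I+\frac{A^{\mathrm T}A}{\lambda_s}\Big)-\frac12\log\det\Big(I+\frac{B_s^{\mathrm T}B_s}{\lambda_s}\Big). \tag{2.1}
$$
The variational log-likelihood is $\mathcal L=\sum_{s,i}\rho_{si}$. The target $\theta_0$ is a local maximizer of $\mathrm E\mathcal L$ on $\Theta$. It may in particular be the global maximizer, which is the target in Liu and Zhong (2024).

## 3 Asymptotic analysis

### 3.1 Conditions

Let $\mathbf H$ be the negative Hessian at $\theta_0$ of the restriction of $\mathrm E\mathcal L$ to $\Theta$. It is a quadratic form on the tangent space of $\Theta$. For a tangent vector $\dot\theta$ at $\theta$, put
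$$
\mathcal N_\theta(\dot\theta)=N\,|(I+AA^{\mathrm T})^{-1/2}(\dot\beta,\dot A)|^2+\sum_s n_s\big\{|(I+L_sL_s^{\mathrm T})^{-1/2}\dot B_s|^2+p\dot\lambda_s^2\big\}.
$$
Let $e_{si}\in\mathbb R^p$ have entries $\psi(x_{sij},z_{si}^{\mathrm T}\beta_{j0},\lambda_{s0})$. These are the residuals before any factor is fitted. We assume the following for constants $M,M_1,M_2,\dots$ and a sequence $\kappa\in[1,p]$, and we set $r=p/\kappa$.

**(D1)** The entries of $\theta_0$ and $\theta_*$ are bounded by $M$. Moreover $\lambda_{s0}\ge1/M$, $a_{si}\ge1/M$ and $\mathrm E\exp(|z_{si}|^2/M)\le M$.

**(D2)** The eigenvalues of $L_{s0}^{\mathrm T}L_{s0}$ lie in $[\kappa/M,M\kappa]$. The diagonal entries of $A_0^{\mathrm T}A_0$ differ from one another by at least $\kappa/M$, as do those of each $B_{s0}^{\mathrm T}B_{s0}$. For every $s$ and every unit vector $u$,
$$
I+\sum_{j:\ l_{sj0}^{\mathrm T}u\,\ge\,|l_{sj0}|/M}l_{sj0}l_{sj0}^{\mathrm T}\succeq(\kappa/M)I. \tag{3.1}
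$$

**(D3)** $\mathbf H[\dot\theta,\dot\theta]\ge\mathcal N_{\theta_0}(\dot\theta)/M$ for every tangent vector $\dot\theta$.

**(D4)** $\|u^{\mathrm T}e_{si}\|_{L^k}\le M_k\sqrt\kappa$ for every unit vector $u\in\mathbb R^p$ and every $k$.

Condition (D2) defines the factor strength. Inequality (3.1) asks the loadings to point in all directions, and it is automatic when $\kappa\le M$. Condition (D4) asks that the residuals contain no common component stronger than the fitted factors. When $\kappa\asymp p$, it follows from (D1) by Lemma 1(c).

Condition (D3) replaces Condition (C3) of Liu and Zhong (2024). In our notation, their condition is
$$
\mathbf H[\dot\theta,\dot\theta]\ge M_0\Big\{N|(\dot\beta,\dot A)|^2+\sum_s n_s(|\dot B_s|^2+\dot\lambda_s^2)\Big\} \tag{3.2}
$$
for a constant $M_0>0$. It excludes shared factors of growing strength.

**Proposition 1.** *If the covariates include an intercept and (3.2) holds, then $\|A_0\|_{\rm op}^2\le1/M_0$.*

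Condition (D3) asks for less than (3.2) in the directions of $\beta$, $A$ and $B_s$. In the direction of $\lambda_s$ it asks for more, namely curvature of order $n_sp$, the number of counts that depend on $\lambda_s$. Conditions (D2) and (D4), and the lower bounds and tail bound in (D1), do not appear in the earlier paper. Theorem 3 below shows that all four conditions can hold at every strength.

### 3.2 Convergence rates and asymptotic normality

**Theorem 1.** *Assume (D1)–(D4). Let $n\to\infty$ with $p+N\le n^M$ and $r\le n^{1-\zeta}$ for a fixed $\zeta\in(0,1)$. With probability tending to one, $\mathcal L$ has exactly one stationary point $\hat\theta$ on $\Theta$ in the neighborhood of $\theta_0$ defined by (C.6). This point is a strict local maximizer, and*
$$
|\hat\beta-\beta_0|^2+|\hat A-A_0|^2=O_p(p/N),\qquad |\hat B_s-B_{s0}|^2=O_p(p/n_s),\qquad |\hat\lambda_s-\lambda_{s0}|^2=O_p(1/n_s).
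$$

The first two rates are those of Liu and Zhong (2024), with no logarithmic loss. The third improves their $O_p(p/n_s)$ by a factor of $p$.

Let $\mathbf D$ multiply the shared coordinates of $\theta$ by $\sqrt N$ and the coordinates specific to study $s$ by $\sqrt{n_s}$. With $\mathbf H$ inverted on the tangent space, define
$$
Z=\mathbf D\mathbf H^{-1}\nabla\mathcal L(\theta_0),\qquad R=\mathbf D(\hat\theta-\theta_0)-Z .
$$
A subscript $j$ selects the coordinates of $(\beta_j,\alpha_j,\gamma_{1j},\dots,\gamma_{Sj})$, and a subscript $\lambda$ selects those of $(\lambda_1,\dots,\lambda_S)$. Let $G_j=\operatorname{Cov}(Z_j)$, a block of the usual sandwich matrix.

Following Erdős et al. (2013), we write $X\prec Y$ if, for all $b,b'>0$, we have $P(X>n^{b}Y)\le n^{-b'}$ for large $n$.

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$
\max_j|R_j|\prec\frac r{\sqrt n},\qquad \frac1p\sum_j|R_j|^2+|R_\lambda|^2\prec\frac rn. \tag{3.3}
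$$
*Moreover, there is a non-random set $J_n\subseteq\{1,\dots,p\}$, omitting at most $2pn^{-\zeta/4}$ indices, with the following property. For any sequences of indices $j\in J_n\cup\{\lambda\}$ and unit vectors $u$ with $\liminf u^{\mathrm T}G_ju>0$,*
$$
\frac{u^{\mathrm T}\{\mathbf D(\hat\theta-\theta_0)\}_j}{(u^{\mathrm T}G_ju)^{1/2}}\ \xrightarrow{d}\ N(0,1).
$$
*For $j\in J_n\cup\{\lambda\}$ with $G_j\to G$, we have $\{\mathbf D(\hat\theta-\theta_0)\}_j\xrightarrow{d}N(0,G)$. If $r\le n^{1/2-\zeta}$, one may take $J_n=\{1,\dots,p\}$.*

Neither theorem requires $p$ or the normalization factors to diverge.

### 3.3 Verification of the conditions and optimality

The next result derives (D1)–(D4) from assumptions on the true model. Let $\Pi_s^\perp$ and $\Pi_A^\perp$ be the projections orthogonal to the columns of $L_{s*}$ and $A_*$. Let $\bar a=\min_{s,i}a_{si}$.

**Theorem 3.** *Suppose that $\theta_*\in\Theta$ satisfies (D1) and (D2) in place of $\theta_0$. Suppose also that $\mathrm Ez_{si}z_{si}^{\mathrm T}\succeq I/M$, that $A_*^{\mathrm T}B_{s*}=0$ for every $s$, and that*
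$$
\sum_s(n_s/N)\,\Pi_s^\perp\succeq\Pi_A^\perp/M. \tag{3.4}
$$
*There is a constant $C$, depending only on $M,S,d,q,q_s$, such that the following holds whenever $\bar a\ge CrN/n$. The function $\mathrm E\mathcal L$ has a local maximizer $\theta_0$ on $\Theta$ that satisfies (D1)–(D4), with constants depending only on the same quantities. Every entry of $\mathbf D(\theta_0-\theta_*)$ is at most $C(rN/\bar a)^{1/2}$ in absolute value.*

Condition (3.4) says that no direction outside the shared space is common to nearly the whole sample. For pervasive factors and studies of comparable size, a sufficiently large constant $\bar a$ is enough, whatever $p$ is. If $\bar a/(rN)\to\infty$, the rates of Theorem 1 and the normal limits of Theorem 2 also hold with $\theta_*$ as the center.

**Theorem 4.** *Let $S=2$, $n_1=n_2$, $p\in54\mathbb N$ and $\kappa\in[1,p]$. There is a finite family of models satisfying the assumptions of Theorem 3, with an absolute constant $M$, such that every estimator $\tilde A$ satisfies*
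$$
P\big\{|\tilde A-A_0|^2\ge\min(\kappa,\,p/N)/160\big\}\ge1/10
$$
*for some member of the family.*

The rate $p/N$ is thus optimal. Since $|A_0|^2\asymp\kappa$, no estimator has uniformly vanishing relative error when $r/n$ is bounded away from zero. In this sense the range $r\le n^{1-\zeta}$ is the largest possible, up to the factor $n^{\zeta}$.

## 4 Discussion

The dimension that limits variational estimation in MultiCOAP is the number of variables divided by the factor strength. Three questions are left open.

First, our theorems concern a local maximizer. A curvature condition at one point does not separate distant maxima, and we do not prove that $\hat\theta$ is the global maximizer. Second, for bounded normalization factors the center is $\theta_0$, as in the earlier theory. Theorem 3 bounds its distance from $\theta_*$ but does not remove it. Third, for $r$ between $n^{1/2}$ and $n$, we do not know whether the exceptional variables in Theorem 2 can be biased.

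## Appendix A. The scalar criterion

Throughout, $c,C,C_k$ are positive constants that depend only on the constants in the conditions, on the fixed dimensions, and, for $C_k$, on $k$.

**Lemma 1.** *Let $a\ge1/M$ and let $\lambda$ range over a compact subset of $(0,\infty)$. There is a function $t=t(x,\eta,\lambda)\in(0,1)$ with the following properties.*

*(a) Each derivative of $\phi$ in $(\eta,\lambda)$ of order one to three is a polynomial in $\psi$. Its coefficients are smooth functions of $(t,\lambda)\in[0,1]\times(0,\infty)$ that do not involve $x$ or $a$. At $t=0$ and $\psi=\psi^G:=(y-\eta)/\lambda$, these polynomials give the derivatives of $\phi^G=-(y-\eta)^2/(2\lambda)-\frac12\log\lambda$.*

*(b) $c\min\{1,\exp\eta\}\le-\psi_\eta\le C$ and $|\psi_\lambda|\le C(1+|\psi|)$.*

*(c) Let $x\mid y\sim\mathrm{Pois}(a\exp y)$, and let $\eta$ be random, possibly dependent on $(x,y)$. If $\exp|y|$ and $\eta$ have bounded moments of each order, then $\|\psi\|_{L^k}\le C_k$ and $\|\psi-\psi^G\|_{L^k}+\|t\|_{L^k}\le C_ka^{-1/2}$.*

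*Proof.* The objective defining $\phi$ is strictly concave and coercive in $(\mu,\sigma^2)$. At its maximizer put $\nu=a\exp(\mu+\sigma^2/2)$ and $t=1/(1+\lambda\nu)$. The first-order conditions give $\sigma^2=\lambda t$ and
$$
\psi=x-\nu,\qquad \lambda\psi=\log(\nu/a)-\eta-\lambda t/2. \tag{A.1}
$$
Set $w=(1-t)/\{\lambda+\lambda^2t^2(1-t)/2\}$. The envelope theorem and implicit differentiation give
$$
\phi_\lambda=\frac{\psi^2}2-\frac{1-t}{2\lambda},\qquad \psi_\eta=-w,\qquad \psi_\lambda=-w\Big(\psi+\frac{t^2}2\Big),
$$
$$
t_\eta=-\lambda t^2w,\qquad t_\lambda=-\frac{t(1-t)}\lambda+\lambda t^2\psi_\lambda .
$$
This closed system proves (a) and the upper bounds in (b). If $\nu\le1$, then $\psi\ge-1$, and (A.1) gives $\nu\ge a\exp(\eta-\lambda)$. Since $w\ge c\min(1,\nu)$, the lower bound in (b) follows.

If $\psi\ge0$ then $\nu\le x$, and if $\psi\le-1$ then $\nu\ge x+1$. Hence (A.1) gives
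$$
|\psi|\le C[1+|\eta|+|\log\{(x+1)/a\}|].
$$
Put $\tilde a=a\exp y$. Given $y$, the ratio $(x+1)/(\tilde a+1)$ has mean $1$, and its reciprocal has mean at most $2$. Also $|\log\{(\tilde a+1)/a\}|\le|y|+C$. These facts bound the moments of $\psi$.

Finally, let $\Xi=(|x-\tilde a|+|\psi|+1)/\tilde a$. Poisson moment bounds and Hölder's inequality give $\|\Xi\|_{L^k}\le C_ka^{-1/2}$. By (A.1), $|\nu/\tilde a-1|\le\Xi$ and $\lambda(\psi-\psi^G)=\log(\nu/\tilde a)-\lambda t/2$. So $|\psi-\psi^G|+t$ is at most $C\Xi$ when $\Xi\le1/2$. Otherwise it is at most $2\Xi(|\psi|+|\psi^G|+1)$. ∎

## Appendix B. Local coordinates and derivative bounds

Lemmas 2 and 3 use only (D1), (D2) and (D4). They do not require $\theta_0$ to be stationary.

### B.1 Coordinates

Let $\bar\beta=\beta_0+\Delta_\beta$, $\bar A=A_0+\Delta_A$, $\bar B_s=B_{s0}+\Delta_s$ and $\bar L_s=(\bar A,\bar B_s)$. Set
$$
\beta=\bar\beta+\bar AT_\beta,\qquad A=\bar AD_A,\qquad B_s=\bar B_sD_s+\bar AD_s',\qquad \lambda_s=\lambda_{s0}+p^{-1/2}\delta_s, \tag{B.1}
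$$
where
$$
D_A=(I+T_A)O_A,\qquad D_s=(I+T_s)O_s,\qquad D_s'=T_s'O_s .
$$
The matrices $T_A,T_s$ are symmetric. The matrices $T_\beta$ and $T_s'$, $s\ge2$, are unrestricted. We put $T_1'=-(\bar A^{\mathrm T}\bar A)^{-1}\bar A^{\mathrm T}\bar B_1(I+T_1)$, so that $A^{\mathrm T}B_1=0$. Finally, $O_A$ and $O_s$ are the orthogonal matrices near $I$ that make $A^{\mathrm T}A$ and $B_s^{\mathrm T}B_s$ diagonal.

The coordinate vector $v$ lists
$$
\sqrt{N/n}\,(\Delta_\beta,\Delta_A,T_\beta,T_A)\quad\text{and}\quad\sqrt{n_s/n}\,(\Delta_s,T_s,T_s',\delta_s),\quad s\le S,
$$
with $T_1'$ omitted. For $1\le j\le p$, its *block* $v_j$ consists of the $j$th rows of all the $\Delta$ parts. Its block $v_0$ consists of all the $T$ parts. The $\delta$ parts belong to no block. Define
$$
\|v\|=\max\Big\{\kappa^{-1/2}|v|,\ \max_{0\le b\le p}|v_b|\Big\}.
$$
We use the same norm for gradients. For a matrix with $p$ rows we use it with the rows as blocks.

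Let $\mathcal V$ be the subspace on which $A_0^{\mathrm T}\Delta_\beta=0$, $A_0^{\mathrm T}\Delta_A=0$ and $L_{s0}^{\mathrm T}\Delta_s=0$. Let $P_{\mathcal V}$ be the orthogonal projection onto it. Formula (B.1) defines $\theta(v)$ for all $v$ with $\|v\|\le c_0$, a small constant, whether or not $v\in\mathcal V$.

Let $\omega_s$ collect $T_\beta,T_A,T_s$, the matrix $T_s'$ if $s\ge2$, the Gram matrix $\kappa^{-1}\bar L_s^{\mathrm T}\bar L_s$, and $\lambda_s$. It has fixed dimension and is quadratic in $v$. Its first and second derivatives in directions $u,u'$ satisfy
$$
|\dot\omega_s|\le C(|u_0|+\kappa^{-1/2}|u|),\qquad |\ddot\omega_s|\le C\kappa^{-1}|u||u'|. \tag{B.2}
$$
If $u$ is supported on one block $j\ge1$, then $|\dot\omega_s|\le C|u|/\kappa$. By the eigenvalue gaps in (D2), the matrices $D_A,D_s,D_s'$ are functions of $\omega_s$ with bounded derivatives of each fixed order. The matrix $D_A$ depends only on the shared coordinates.

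**Lemma 2.** *(a) The map $v\mapsto\theta(v)$ is a diffeomorphism from $\{v\in\mathcal V:\|v\|<c_0\}$ onto an open subset of $\Theta$.*

*(b) The $(\beta,A,B_1,\dots,B_S)$ part of $n^{-1/2}\mathbf D\{\theta(v)-\theta_0\}$ equals $\Lambda v+O(\|v\|^2)$ in the norm $\|\cdot\|$. Here $\Lambda$ is linear, $\|\Lambda v\|\le C\|v\|$, and $|\Lambda v|\le C(|v|+\sqrt\kappa|v_0|)$. The $\lambda$ part equals $p^{-1/2}$ times the $\delta$ part of $v$.*

*(c) For $u,v\in\mathcal V$ with $\|v\|<c_0$, we have $\mathcal N_{\theta(v)}\{\theta'(v)u\}\le Cn|u|^2$ and $\mathcal N_{\theta_0}\{\theta'(0)u\}\ge cn|u|^2$.*

*Proof.* A smooth inverse is obtained by solving, in turn,
$$
A_0^{\mathrm T}A=A_0^{\mathrm T}A_0D_A,\qquad A_0^{\mathrm T}(\beta-\beta_0)=A_0^{\mathrm T}A_0T_\beta,\qquad L_{s0}^{\mathrm T}B_s=L_{s0}^{\mathrm T}(\bar AD_s'+B_{s0}D_s),
$$
with $\bar A=AD_A^{-1}$, and taking polar decompositions of $D_A$ and $D_s$. This proves (a).

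Part (b) is Taylor's formula applied to (B.1). It uses (B.2), the boundedness of the rows of $L_{s0}$, and $|L_{s0}|\le C\sqrt\kappa$.

For (c), differentiate (B.1). For example, $\dot A=\dot\Delta_AD_A+\bar A\dot D_A$. The upper bound follows because $(I+AA^{\mathrm T})^{-1/2}\bar A$ and $(I+L_sL_s^{\mathrm T})^{-1/2}\bar L_s$ are bounded. At $v=0$,
$$
\dot\beta=\dot\Delta_\beta+A_0\dot T_\beta,\qquad \dot A=\dot\Delta_A+A_0\dot D_A,\qquad \dot B_s=\dot\Delta_s+(A_0\dot D_s'+B_{s0}\dot D_s).
$$
In each sum the first term is orthogonal to the relevant loading space and the second lies in it. The symmetric parts of $\dot D_A,\dot D_s$ are $\dot T_A,\dot T_s$, and $\dot D_s'=\dot T_s'$. Since $L_{s0}^{\mathrm T}L_{s0}\succeq cI$, the lower bound follows. ∎

### B.2 One individual

From now on a single index $i$ runs over all $N$ individuals. For $i$ in study $s$, put $\tau_i=(n/n_s)^{1/2}\le1$ and $\rho_i(v)=\rho_{si}\{\theta(v)\}$. Note that $\sum_i\tau_i^2=Sn$.

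Let $\Delta(u)$ be the matrix with rows $u_1,\dots,u_p$, and define
$$
\xi_i(u)=\kappa^{-1}|\Delta(u)^{\mathrm T}e_i|,\qquad [u]_i=|u|+\sqrt\kappa\,\xi_i(u),\qquad \langle u\rangle_i=\|u\|+\xi_i(u).
$$
Then $\kappa^{-1/2}[u]_i\le\langle u\rangle_i\le[u]_i$. In this subsection we drop the index $i$. Let
$$
W_j=\exp|z|+|e_j|+p^{-1/2}|e|+\kappa^{-1}|L_{s0}^{\mathrm T}e|+\xi(v),
$$
and write $X\lesssim Y$ for $X\le C(\max_jW_j)^CY$.

**Lemma 3.** *Let $\|v\|\le c_0$. Let $u,u',u''$ be arbitrary directions, and let $o$ be a unit vector supported on one block $b$. At $v$,*
$$
\begin{aligned}
&|\nabla\rho|\lesssim\tau\sqrt p, &&|\nabla\rho[o]|\lesssim\tau,\\
&|\nabla^2\rho[u,u']|\lesssim\tau^2[u][u'], &&|\nabla^2\rho[u,o]|\lesssim\tau^2(|u_b|+\kappa^{-1/2}[u]),\\
&|\nabla^3\rho[u,u',u'']|\lesssim\tau^3\langle u\rangle[u'][u''],\qquad &&|\nabla^3\rho[u,u',o]|\lesssim\tau^3\langle u\rangle\langle u'\rangle .
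\end{aligned}
$$
*If $v$ and the directions are non-random, the $L^k$ norm of each left side is at most $C_k$ times the right side, with $[\cdot]$ replaced by $|\cdot|$ and $\langle\cdot\rangle$ by $\|\cdot\|$.*

*Proof.* The unscaled coordinates that enter study $s$ are obtained from $\tau v$ by multiplying each constituent matrix by a number in $[0,1]$. This multiplication increases none of the seminorms above. It therefore suffices to work in those coordinates and take $\tau=1$.

*Step 1: change of variables.* By (B.1), an affine change of $m$ in (2.1) gives, up to a constant,
$$
\rho(v)=\max_mF(m,v),\qquad F=\sum_j\phi(x_j,\eta_j,\lambda)-U(m,z,\omega),\qquad \eta_j=z^{\mathrm T}\bar\beta_j+\bar l_j^{\mathrm T}m .
$$
Here $U$ is a quadratic polynomial in $(m,z)$ with $U_{mm}\succeq cI$. Its coefficients have bounded derivatives in $\omega$. For the determinant terms, this is seen by dividing the matrices by $\kappa$. We write $\phi_j,\psi_j$ for $\phi,\psi$ at $(x_j,\eta_j,\lambda)$.

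*Step 2: curvature in $m$.* We claim that, for all $m$,
$$
-F_{mm}=U_{mm}-\sum_j(\partial_\eta\psi_j)\,\bar l_j\bar l_j^{\mathrm T}\succeq c\,\kappa\exp(-C|z|)\,I. \tag{B.3}
$$
Take the index set in (3.1) for the direction of $m$, or for any direction if $m=0$. Discard those $j$ with $|\bar l_j-l_{j0}|>|l_{j0}|/M$. The discarded indices have $\sum|l_{j0}|^2\le M^2c_0^2\kappa$.

The remaining indices have $\bar l_j^{\mathrm T}m\ge0$. Hence $\eta_j\ge-C|z|$, and $-\partial_\eta\psi_j\ge c\exp(-C|z|)$ by Lemma 1(b). Also $\bar l_j\bar l_j^{\mathrm T}\succeq\frac12l_{j0}l_{j0}^{\mathrm T}-|\bar l_j-l_{j0}|^2I$. For small $c_0$, (3.1) now gives (B.3).

*Step 3: the maximizer.* Lemma 1(b) and Gronwall's inequality give
$$
|\psi_j-e_j|\le CW_j\big(|v_j|+|\bar l_j||m|+p^{-1/2}|v|\big).
$$
At $m=0$ this yields $|\psi-e|\lesssim\sqrt\kappa$. Since $|\bar L^{\mathrm T}e|\lesssim\kappa$, we get $|F_m(0,v)|\lesssim\kappa$. By (B.3), the maximizer $m=m(v)$ satisfies $|m|\lesssim1$. At that point, $|\psi_j|\lesssim1$ and $|\psi-e|\lesssim\sqrt\kappa$. By Lemma 1(a), all derivatives of $\phi_j$ of order one to three are $\lesssim1$.

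*Step 4: the first two derivatives.* In the rest of this proof, $u_j$ and $\delta$ are the $j$th block and the $\delta$ part of the direction $u$, and $\Delta_L$ consists of the loading columns of $\Delta(u)$. Primes refer to the other directions. Put $\sigma_j=((z^{\mathrm T},m^{\mathrm T})u_j,\ p^{-1/2}\delta)$. Then
$$
\begin{aligned}
\nabla\rho[u]&=\textstyle\sum_j\nabla\phi_j[\sigma_j]-U_\omega\dot\omega,\\
F_{mv}[u]&=\Delta_L^{\mathrm T}\psi+\textstyle\sum_j\bar l_j\,\nabla\psi_j[\sigma_j]-U_{m\omega}\dot\omega,\\
\nabla^2\rho[u,u']&=\textstyle\sum_j\nabla^2\phi_j[\sigma_j,\sigma_j']-U_{\omega\omega}[\dot\omega,\dot\omega']-U_\omega\ddot\omega+F_{mv}[u]^{\mathrm T}(-F_{mm})^{-1}F_{mv}[u'] .
\end{aligned}\tag{B.4}
$$
By Step 3, (B.2) and the Cauchy–Schwarz inequality, $|F_{mv}[u]|\lesssim\sqrt\kappa\,[u]$ and $|F_{mv}[o]|\lesssim1$. Substituting these bounds and (B.3) in (B.4) proves the first four assertions. The derivative $\dot m[u]=(-F_{mm})^{-1}F_{mv}[u]$ of the maximizer satisfies
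$$
|\dot m[u]|\lesssim\kappa^{-1/2}[u],\qquad |\dot m[o]|\lesssim\kappa^{-1}. \tag{B.5}
$$

*Step 5: the third derivative.* Since $F_m(m(v),v)\equiv0$, the form $\nabla^3\rho[u,u',u'']$ equals $\nabla^3F$ evaluated at $(\dot m,u)$, $(\dot m',u')$, $(\dot m'',u'')$. Put $\pi_j=|u_j|+|\bar l_j||\dot m|+p^{-1/2}|\delta|$. Then $|\pi|\lesssim[u]$ and $\max_j\pi_j\lesssim\langle u\rangle$. The only nonlinear term in $\eta_j$ is bilinear in $(m,v)$, so
$$
|\nabla^3\rho[u,u',u'']|\lesssim\sum_j\pi_j\pi_j'\pi_j''+\sum_{\rm perm}\sum_j|u_j||\dot m'|\pi_j''+\langle u\rangle\langle u'\rangle\langle u''\rangle. \tag{B.6}
$$
The middle sum runs over the six orderings of the directions. The last term bounds the contribution of $U$.

The first sum is $\lesssim\langle u\rangle[u'][u'']$, and each middle sum is $\lesssim\kappa^{-1/2}[u][u'][u'']$. This proves the fifth assertion.

Now let $u''=o$. By (B.5), $\pi_j''\lesssim 1\{j=b\}+|\bar l_j|/\kappa$. The first sum in (B.6) is then $\lesssim\max_j\pi_j\pi'_j+|\pi||\pi'|/\kappa$. According to the position of $o$, and up to exchanging $u$ and $u'$, a middle sum is $\lesssim$ one of
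$$
|\dot m|\max_j\pi_j',\qquad \kappa^{-1}|u||\pi'|,\qquad |\dot m'|\big(|u_b|+\kappa^{-1/2}|u|\big).
$$
All these quantities are $\lesssim\langle u\rangle\langle u'\rangle$, and $\langle o\rangle\lesssim1$. This proves the sixth assertion.

*Step 6: moments.* For non-random $v$ and $u$, Lemma 1(c) and (D4) give $\|W_j\|_{L^k}\le C_k$ and $\|\xi(u)\|_{L^k}\le C_k\kappa^{-1/2}|u|$. After expanding products, the $j$th term of every sum above is bounded by a non-random coefficient times a power of $W_j$ times factors not depending on $j$. Applying Minkowski's and Hölder's inequalities to these sums, instead of taking $\max_jW_j$, gives the last assertion. ∎

Since $\xi(v)\le|e|$, these bounds also justify differentiation under the expectation.

### B.3 The inverse Hessian

Put $Q(v)=n^{-1}\sum_i\rho_i(v)$, $g=\nabla Q(0)$ and $H=-\mathrm E\nabla^2Q(0)$. By (D3) and Lemma 2(c), $H\succeq cI$ on $\mathcal V$. Define $K=(P_{\mathcal V}HP_{\mathcal V})^{-1}P_{\mathcal V}$, with the inverse taken on $\mathcal V$.

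**Lemma 4.** *Assume (D1), (D2), (D4), and that $H\succeq cI$ on $\mathcal V$. For every $u$ and every block $b$,*
$$
|Ku|\le C|u|,\qquad |(Ku)_b|\le C(|u_b|+\kappa^{-1/2}|u|).
$$
*In particular, $\|Ku\|\le C\|u\|$.*

*Proof.* The first bound is immediate. Let $v=Ku$. Let $w$ equal $v$ on block $b$ and vanish elsewhere, and let $w'=P_{\mathcal V}w$. The leverages of the rows of $L_{s0}$ are $O(1/\kappa)$, so $|w-w'|\le C\kappa^{-1/2}|v_b|$.

Write $\chi=\kappa^{-1/2}|u||v_b|$. Lemma 3 gives $\|H\|_{\rm op}\le C$ and $H[v-w,w]=O(\chi)$. Hence
$$
u^{\mathrm T}w'=H[v,w']=H[w',w']+O(\chi)\ge c|v_b|^2-C\chi .
$$
The left side is at most $|u_b||v_b|+C\chi$. Divide by $|v_b|$. ∎

## Appendix C. Proofs of Theorems 1 and 2

Put $\epsilon_n=(r/n)^{1/2}\le n^{-\zeta/2}$ and $\langle v\rangle=\max_i\langle v\rangle_i$. A variable with bounded moments of each order is $\prec1$. The relation $\prec$, when it holds uniformly, survives maxima over polynomially many indices. Hence, simultaneously for all $i$ and all $v$ with $\langle v\rangle\le c_0$, Lemma 3 holds with $\prec$ in place of $\lesssim$.

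We use two moment inequalities for independent centered $X_i$ and $k\ge2$. For Euclidean vectors, the Marcinkiewicz–Zygmund inequality gives
$$
\big\|\,|\textstyle\sum X_i|\,\big\|_{L^k}\le C_k\big(\sum\big\||X_i|\big\|_{L^k}^2\big)^{1/2}.
$$
For symmetric $D\times D$ matrices, Theorem A.1 of Chen et al. (2012) and symmetrization give
$$
\big\|\,\|\textstyle\sum X_i\|_{\rm op}\big\|_{L^k}\le C_k\log(2D)\Big\{\big\|\sum\mathrm EX_i^2\big\|_{\rm op}^{1/2}+\big\|\max_i\|X_i\|_{\rm op}\big\|_{L^k}\Big\}.
$$

Stationarity of $\theta_0$ gives $K\mathrm Eg=0$. The vector inequality, Lemma 3 and Lemma 4 then give
$$
\big\||Kg|\big\|_{L^k}\le C_k\sqrt{p/n},\qquad \big\||(Kg)_b|\big\|_{L^k}\le C_k\epsilon_n,\qquad \|Kg\|\prec\epsilon_n. \tag{C.1}
$$

**Lemma 5.** *Simultaneously for all $v$ with $\langle v\rangle\le c_0$,*
$$
\|\nabla^2Q(v)+H\|_{\rm op}\prec\epsilon_n+\langle v\rangle,\qquad \|\nabla Q(v)-g+Hv\|\prec\epsilon_n\langle v\rangle+\langle v\rangle^2 .
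$$

*Proof.* Let $\mathcal E=\nabla^2Q(0)+H$. Since $[u]_i\lesssim\sqrt r|u|$, Lemma 3 gives
$$
\|\nabla^2\rho_i(0)\|_{\rm op}\lesssim\tau_i^2r,\qquad |\nabla^2\rho_i(0)u|\lesssim\tau_i^2\sqrt r\,[u]_i .
$$
Each moment of $\max_{i,j}W_j$ at $v=0$ is $n^{o(1)}$, and $\|[u]_i\|_{L^4}\le C|u|$. In the matrix inequality for $\mathcal E$, the two terms are therefore at most $n^{o(1)}\sqrt{r/n}$ and $n^{o(1)}r/n$. Thus $\|\mathcal E\|_{\rm op}\prec\epsilon_n$.

Let $o$ be a coordinate vector in block $b$. By Lemma 3, block $b$ of $\nabla^2\rho_i(0)o$ has length $\lesssim\tau_i^2$, and the rest of this vector has length $\lesssim\tau_i^2\sqrt{r/\kappa}$. Applying the vector inequality to the two parts gives, simultaneously for all $u$ and $b$,
$$
|(\mathcal Eu)_b|\prec n^{-1/2}|u_b|+\epsilon_n\kappa^{-1/2}|u| .
$$
Hence $\|\mathcal Eu\|\prec\epsilon_n\|u\|$.

Next consider $n^{-1}\sum_i\tau_i^2e_ie_i^{\mathrm T}/\kappa$. Its mean is bounded by (D4). The matrices $\tau_i^2e_ie_i^{\mathrm T}/\kappa$ obey the two bounds displayed above for $\nabla^2\rho_i(0)$, so its deviation from the mean is $\prec\epsilon_n$. Therefore $n^{-1}\sum_i\tau_i^2[u]_i^2\prec|u|^2$ for all $u$ simultaneously.

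By Lemma 3 and the Cauchy–Schwarz inequality, at every point of the segment from $0$ to $v$,
$$
|\nabla^3Q[v,u,u']|\prec\langle v\rangle|u||u'|,\qquad |\nabla^3Q[v,v,o]|\prec\langle v\rangle^2 .
$$
Taylor's formula completes the proof. ∎

Lemma 5 requires control of $\xi_i(v)$ for every individual. The Cauchy–Schwarz inequality would lose a factor $\sqrt r$ here. The following argument avoids that loss.

Define $\Psi(v)=v+K\nabla Q(v)$ if $\|v\|\le c_0$, and $\Psi(v)=0$ otherwise. On $\mathcal V$ we have $KHv=v$. So Lemmas 4 and 5 show that, for random $v,v'\in\mathcal V$ with $\langle v\rangle+\langle v'\rangle\prec\epsilon_n$,
$$
\|\Psi(v)-Kg\|\prec\epsilon_n^2, \tag{C.2}
$$
$$
|\Psi(v)-\Psi(v')|\prec\epsilon_n|v-v'|. \tag{C.3}
$$
Let $v^0=0$ and $v^{\ell+1}=\Psi(v^\ell)$. Let $\Psi^i$ and $v^{\ell,i}$ be the same objects after individual $i$ is replaced by an independent copy. Then $v^{\ell,i}$ has the law of $v^\ell$ and is independent of $e_i$.

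**Lemma 6.** *For each fixed $\ell$,*
$$
\langle v^\ell\rangle\prec\epsilon_n,\qquad \max_i|v^\ell-v^{\ell,i}|\prec\sqrt p/n. \tag{C.4}
$$

*Proof.* The case $\ell=0$ is trivial. Assume (C.4) for $\ell$. By equality in law, $v^{\ell,i}$ satisfies the first bound relative to the modified sample. It also satisfies it relative to the original sample, because for every $i'$,
$$
\xi_{i'}(v^{\ell,i})\le\xi_{i'}(v^\ell)+\kappa^{-1}|e_{i'}||v^\ell-v^{\ell,i}|\prec\epsilon_n+r/n .
$$
The maps $\Psi$ and $\Psi^i$ differ in one summand. Lemma 3, applied to individual $i$ and to its copy, gives $|\Psi(v^{\ell,i})-\Psi^i(v^{\ell,i})|\prec\sqrt p/n$. Together with (C.3), this proves the second bound for $\ell+1$.

By (C.1) and (C.2), $\|v^{\ell+1}\|\prec\epsilon_n$, and the same holds for $v^{\ell+1,i}$. Conditionally on $v^{\ell+1,i}$, condition (D4) gives $\xi_i(v^{\ell+1,i})\prec\kappa^{-1/2}|v^{\ell+1,i}|\prec\epsilon_n$. Hence
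$$
\xi_i(v^{\ell+1})\le\xi_i(v^{\ell+1,i})+\kappa^{-1}|e_i||v^{\ell+1}-v^{\ell+1,i}|\prec\epsilon_n+r/n,
$$
uniformly in $i$. This proves the first bound for $\ell+1$. ∎

**Construction of $\hat\theta$.** By (C.3) and Lemma 6,
$$
|P_{\mathcal V}\nabla Q(v^\ell)|\le C|v^{\ell+1}-v^\ell|\prec\epsilon_n^{\ell}\sqrt p .
$$
Fix $\ell$ so large that the right side is at most $n^{-3}p^{-1}$. The following statements hold outside an event whose probability is smaller than every power of $1/n$.

On the Euclidean ball in $\mathcal V$ with center $v^\ell$ and radius $(np)^{-1}$, we have $\langle v\rangle\prec\epsilon_n$. By Lemma 5, $Q$ is strongly concave on this ball, with a constant modulus. Its gradient along $\mathcal V$ at the center is of smaller order than the radius. So $Q$ has an interior maximizer $\hat v$. Then $\hat v=\Psi(\hat v)$, and (C.2) gives
$$
\langle\hat v\rangle\prec\epsilon_n,\qquad \|\hat v-Kg\|\prec r/n. \tag{C.5}
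$$
Lemma 5 also shows that $Q$ is strongly concave on the convex set
$$
\{v\in\mathcal V:\ \langle v\rangle<n^{-\zeta/5}\}, \tag{C.6}
$$
which contains $\hat v$. By Lemma 2(a), $\hat\theta=\theta(\hat v)$ is a strict local maximizer of $\mathcal L$ on $\Theta$. It is the only stationary point in the image of (C.6).

**The remainder.** By the chain rule, $Z=\mathbf D\theta'(0)Kg$. By Lemma 2(b) and (C.5), the matrix with rows $R_j$ has $\|\cdot\|$ norm $\prec r/\sqrt n$. Hence $\max_j|R_j|\prec r/\sqrt n$ and $\sum_j|R_j|^2\prec\kappa r^2/n=pr/n$. Also
$$
|R_\lambda|\le\sqrt{n/p}\,|\hat v-Kg|\prec\sqrt{r/n}.
$$
This proves (3.3).

**The rates.** Lemma 2(b) and (C.1) give $\sum_j\mathrm E|Z_j|^2\le Cp$ and $\mathrm E|Z_\lambda|^2\le C$. By (3.3), the remainders are of smaller order. This proves Theorem 1.

**Normality.** By (3.3), $p^{-1}\sum_j\mathrm E\min(|R_j|^2,1)\le2n^{-\zeta/2}$ for large $n$. Let
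$$
J_n=\{j:\ \mathrm E\min(|R_j|^2,1)\le n^{-\zeta/4}\}.
$$
This set omits at most $2pn^{-\zeta/4}$ indices, and $R_j=o_p(1)$ for $j\in J_n\cup\{\lambda\}$. If $r\le n^{1/2-\zeta}$, then $\max_j|R_j|=o_p(1)$, and all indices may be kept.

The variable $u^{\mathrm T}Z_j$ is a sum of $N$ independent centered terms. Before centering, the $i$th term is at most $Cn^{-1/2}\|\nabla\rho_i(0)\|$ in absolute value, by Lemmas 2(b) and 4. By Lemma 3, its $L^k$ norm is at most $n^{o(1)}\epsilon_n$. The sum of the $k$th absolute moments is thus $O(Nn^{-k\zeta/4})$, which tends to zero for large $k$.

Lyapunov's theorem gives the standardized limit. If $G_j\to G$, the vector limit follows from the Cramér–Wold device, with Chebyshev's inequality in the degenerate directions. This proves Theorem 2. ∎

## Appendix D. Proofs of Proposition 1 and Theorems 3 and 4

### D.1 Proof of Proposition 1

Let $u\in\mathbb R^q$ be a unit vector, and add $bA_0u$ to the intercept column of $\beta_0$. This line lies in $\Theta$. Translating $m$ in (2.1) shows that $b$ enters only through the term $-|m-b(u^{\mathrm T},0)^{\mathrm T}|^2/2$.

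Thus $\rho_{si}+b^2/2$ is a maximum of affine functions of $b$, and so it is convex. Hence $\mathbf H\le N$ in this direction. On the other hand, (3.2) gives $\mathbf H\ge M_0N|A_0u|^2$. ∎

### D.2 Proof of Theorem 3

Center the coordinates of Appendix B at $\theta_*$, and define $Q$ and $H$ accordingly. Put $\bar\epsilon=(r/\bar a)^{1/2}$ and $\vartheta=\bar\epsilon\sqrt{N/n}$. By assumption, $\vartheta$ is at most a small constant.

By Lemma 1(c), the residual vector at $\theta_*$ differs from $(y-\beta_*z)/\lambda_{s*}$ by a vector whose length is $O(\sqrt{p/\bar a})=O(\sqrt\kappa)$ in every $L^k$. The vector $y-\beta_*z$ is centered Gaussian with covariance of norm $O(\kappa)$. So (D4) holds at $\theta_*$, and Lemma 3 applies.

*Step 1: the Gaussian criterion.* Define $\rho^G,Q^G,H^G$ by replacing $\phi$ with $\phi^G$. Up to a constant, $\rho^G_{si}$ is the log-density of $N(\beta z_{si},\Sigma_s)$ at $y_{si}$, where $\Sigma_s=\lambda_sI+L_sL_s^{\mathrm T}$, plus
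$$
\frac12\log\frac{\det(I+L_s^{\mathrm T}L_s/\lambda_s)}{\det(I+A^{\mathrm T}A/\lambda_s)\det(I+B_s^{\mathrm T}B_s/\lambda_s)}.
$$
This term is nonpositive by Fischer's inequality, and it vanishes at $\theta_*$. Hence $\mathrm E\nabla Q^G(0)=0$, and $nH^G$ dominates the Gaussian Fisher information. That information is at least
$$
c\sum_sn_s\big\{|\Sigma_s^{-1/2}\dot\beta|^2+|\Sigma_s^{-1/2}\dot\Sigma_s\Sigma_s^{-1/2}|^2\big\}.
$$
Write $\dot\beta=L_{s*}Y_s+\Pi_s^\perp\dot\beta$ and $\dot L_s=L_{s*}X_s+\Pi_s^\perp\dot L_s$. Split each matrix along the column space of $L_{s*}$ and its complement. Since $L_{s*}^{\mathrm T}\Sigma_s^{-1}L_{s*}\succeq cI$ and $p-q-q_s\ge cp$, the expression in braces is at least
$$
c\big\{|\Pi_s^\perp\dot\beta|^2+|\Pi_s^\perp\dot L_s|^2+p\dot\lambda_s^2+|Y_s|^2+|X_s+X_s^{\mathrm T}+\dot\lambda_s(L_{s*}^{\mathrm T}L_{s*})^{-1}|^2\big\}.
$$
By (3.4), the weighted sum over $s$ of the first three terms controls $N|(\dot\Delta_\beta,\dot\Delta_A)|^2+\sum_sn_s(|\dot\Delta_s|^2+\dot\delta_s^2)$. Further,
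$$
Y_s=\begin{pmatrix}\dot T_\beta\\0\end{pmatrix}+O(|\dot\Delta_\beta|),\qquad X_s=\begin{pmatrix}\dot D_A&\dot D_s'\\0&\dot D_s\end{pmatrix}+O(|\dot\Delta_A|).
$$
So the last two terms control the $T$ coordinates, up to quantities already controlled. We conclude that $H^G\succeq cI$ on $\mathcal V$.

*Step 2: comparison at $v=0$.* In this step all bounds are in $L^k$, and directions are non-random. Let $m$ and $m^G$ be the two inner maximizers. Lemma 1(c), applied at $\eta_j(m)$, gives
$$
|F^G_m(m)|=|L_{s*}^{\mathrm T}(\psi^G-\psi)|=O(\kappa\bar\epsilon).
$$
Since $-F^G_{mm}\succeq c\kappa I$, it follows that $|m-m^G|=O(\bar\epsilon)$.

By Lemma 1(a) and (c), each derivative of $\phi_j$ at $m$ differs from that of $\phi_j^G$ at $m^G$ by $O(\bar a^{-1/2}+|l_{sj*}|\bar\epsilon)$. As a vector in $j$, this bound has maximum $O(\bar\epsilon)$ and length $O(\sqrt\kappa\bar\epsilon)$.

Now use (B.3), (B.4) and $|\Delta(u)^{\mathrm T}\psi|=O(\sqrt\kappa|u|)$. In unscaled coordinates and for unit directions, the differences between the two criteria are as follows.

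- For $F_{mm}$, the difference is $O(\kappa\bar\epsilon)$.
- For $F_{mv}[u]$ and $\nabla\rho[u]$, it is $O(\sqrt\kappa\bar\epsilon)$.
- For $\nabla\rho[o]$ and $\nabla^2\rho[u,u']$, it is $O(\bar\epsilon)$.

Since $n^{-1}\sum_i\tau_i\le S\sqrt{N/n}$ and $n^{-1}\sum_i\tau_i^2=S$, we obtain
$$
\|\mathrm E\nabla Q(0)\|\le C\vartheta,\qquad \|H-H^G\|_{\rm op}\le C\bar\epsilon .
$$
In particular $H\succeq cI$ on $\mathcal V$, and Lemma 4 applies.

*Step 3: the population maximizer.* By the moment form of Lemma 3, $\nabla^2\mathrm EQ(v)+H$ has operator norm at most $C\|v\|$, both for $|\cdot|$ and for $\|\cdot\|$. Therefore $v\mapsto v+K\nabla\mathrm EQ(v)$ is a contraction of $\{v\in\mathcal V:\|v\|\le C\vartheta\}$ into itself. At its fixed point $v^\dagger$, the function $\mathrm EQ$ is stationary on $\mathcal V$, and its Hessian there is at most $-cI$ on $\mathcal V$.

Set $\theta_0=\theta(v^\dagger)$. Lemma 2(c) gives (D3). Lemma 2(b) gives (D1), the stated bound on $\theta_0-\theta_*$, and
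$$
|\beta_0-\beta_*|+|L_{s0}-L_{s*}|+\sqrt p\,|\lambda_{s0}-\lambda_{s*}|\le C\vartheta\sqrt\kappa .
$$
The eigenvalue conditions in (D2) follow. For (3.1), discard the rows with $|l_{sj0}-l_{sj*}|>|l_{sj*}|/(2M)$, as in Step 2 of Lemma 3. The remaining rows of the original index set satisfy $l_{sj0}^{\mathrm T}u\ge|l_{sj0}|/(4M)$, so (3.1) holds with a larger constant.

Finally, by Lemma 1(b), the residual vectors at $\theta_0$ and $\theta_*$ differ by a vector of length $O(\vartheta\sqrt\kappa)$ in every $L^k$. This gives (D4). ∎

### D.3 Proof of Theorem 4

We use Assouad's hypercube method (see Tsybakov, 2009). Take $d=q=q_1=q_2=1$, $z_{si}=1$, $\beta=0$ and $\lambda_s=1$.

On the first $p/2$ variables, let $\sqrt{p/\kappa}\,(\alpha_j,\gamma_{1j},\gamma_{2j})$ take each value in $\{-1,0,1\}^3$ equally often. On the other variables, let $\gamma_{sj}=0$ and $\alpha_j=\pm b$, where $b^2=\min(\kappa/p,1/N)$. The family is indexed by these signs.

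The three loading columns are orthogonal and have squared lengths in $[\kappa/3,\kappa]$. This gives (3.4) and the eigenvalue conditions. The nonzero rows of $L_s$ in the first half point in eight equally spaced directions, each shared by $p/18$ rows. Two adjacent directions lie within $45^\circ$ of any unit vector, which gives (3.1). By Theorem 3, we can choose a common normalization factor so large that $|A_0-A_*|^2\le b^2p/160$ throughout the family.

Draw the signs independently and uniformly, and reveal all factors and all $y_{sij}$. The counts then carry no further information about the signs. Let $\Phi$ be the standard normal distribution function. Every rule misclassifies a given sign with probability at least
$$
\mathrm E\,\Phi\Big\{-b\Big(\sum_{s,i}f_{si}^2\Big)^{1/2}\Big\}\ge\Phi(-b\sqrt N)\ge\Phi(-1)>0.15,
$$
by Jensen's inequality.

The number of wrong signs of $\tilde A$ in the second half is at most $p/2$ and has mean at least $0.075p$. It is therefore at least $p/40$ with probability at least $1/10$. On that event $|\tilde A-A_*|^2\ge b^2p/40$, and hence $|\tilde A-A_0|^2\ge b^2p/160$. Some member of the family attains at least the average probability. ∎
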